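\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nTr}{\overline{\operatorname{Tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Dop}{D_{\mathrm{op}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Sum-of-squares lower bounds for sparse random Hamiltonians\\ via free probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ding, King, and Schuster recently showed that sparse random Pauli Hamiltonians are classically easy on average. Their algorithm predicts thermal values to high accuracy, but does not prove that a prediction is correct for the instance at hand. We ask how far the standard convex hierarchies can go toward supplying such proofs. Consider $m$ random terms on $n$ qubits, with $2n\le m\le\poly(n)$, and certificates built from products of at most $d$ terms. For $d\le cn/\log^2 n$, we prove that with high probability the best sum-of-squares lower bound on the ground-state energy is $-(m/d)^{1/4}$, up to polylogarithmic factors. For $m\ge n^3$, where the true energy is of order one, a polynomial gap persists until the semidefinite program has size $2^{\Omega(n)}$. For $m\ge n^2$, $d\le cn/\log^2n$, and inverse temperatures above $d^{5/4}m^{-1/4}\polylog(m)$, the gap also survives the matrix energy--entropy balance constraints. These then leave an average uncertainty of at least $(md)^{-1/4}/\polylog(m)$ in the thermal values of the terms. Our false solutions are built from the free cumulants that drive the classical algorithm, by evaluating their generating series far outside its physical range.
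\end{abstract}

\section{Introduction}
A classical calculation for a random quantum system can come with two kinds of guarantee. It may be accurate for most instances, or it may include a proof that it is accurate for the instance it was given. The second kind is called a certificate. The standard source of certificates in many-body physics is convex relaxation: the noncommutative sum-of-squares hierarchy for ground states~\cite{PNA}, and its extension to thermal states by energy--entropy balance inequalities~\cite{FFS}.

We compare the two guarantees in the sparse Pauli model of Chen et al.~\cite{Chen},
\begin{equation}\label{eq:model}
H=\frac1{\sqrt m}\sum_{i=1}^m J_iP_i ,
\end{equation}
where the $P_i$ are independent uniform $n$-qubit Pauli strings and the $J_i$ are independent uniform signs. Ding, King, and Schuster (DKS)~\cite{DKS} obtained the first kind of guarantee. For $m=\Omega(n^3)$ and inverse temperatures $\beta=o(n/\log n)$, they compute partition functions and thermal expectation values to any accuracy $\varepsilon=2^{-o(n/\log n)}$ in time $\poly(n)\,\varepsilon^{-2-o(1)}$. Their method rests on the decay of the free cumulants of $H$, roughly $|\kappa_j|\lesssim(j/m)^{j/4}$. The algorithm computes the first few cumulants and relies on the randomness of $H$ to control the rest. It is natural to ask whether its predictions can be certified at a comparable cost.

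We show that, within the standard hierarchies, they cannot. At level $d\le cn/\log^2n$, the best sum-of-squares bound on the ground-state energy is $-(m/d)^{1/4}$ up to logarithms. In the regime of DKS, proving that the energy is of order one requires a program of size $2^{\Omega(n)}$. In the same regime, every fixed level of the thermal hierarchy fails at every fixed $\beta>0$.

The obstruction comes from the cumulant decay itself. The resolvent of $H$ has an expansion in free cumulants, with a parameter whose physical range ends near one. We prove an operator version of the decay, which lets us raise this parameter to about $(m/d)^{1/4}$ without violating any level-$d$ constraint. The exponent $1/4$ thus sets both the cost $\varepsilon^{-2}$ of prediction and the limit of certification.

The level-one bound is the Lov\'asz theta bound of Refs.~\cite{HO,GHG}. We know of no earlier lower bound at higher levels for this model. The closest result is that of Kocurek and Nirkhe~\cite{KN}, who prove high-degree gaps for random $k$-local Pauli Hamiltonians at fixed $k$, building on classical XOR lower bounds. Their bias per term is $3^{-k}$, which gives nothing for non-local terms. Known convergence rates for Pauli hierarchies~\cite{KLM,ABRB} also concern local terms. Our result is a noncommutative counterpart of the lower bounds for planted clique~\cite{BHKKMP} and the Sherrington--Kirkpatrick model~\cite{GJJPR}. Those proofs start from a planted distribution, whereas ours starts from free probability.

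\section{Main results}
Throughout, $2n\le m\le\poly(n)$, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. Constants may depend on the degree of the polynomial.

\subsection{Review of certified bounds}
Let $\Vs_d$ be the span of all products of at most $d$ of the matrices $P_i$. A \emph{level-$d$ pseudo-state} is a linear functional $\omega$ on $\Vs_{2d+1}$ that is real on Hermitian matrices and satisfies
\[
\omega(\mathbb I)=1,\qquad \omega(O^\dagger O)\ge0\quad\text{for all }O\in\Vs_d .
\]
As a functional on matrices, it respects every algebraic identity among these products. Write $E_d(H)=\inf_\omega\omega(H)$. This is the value of a semidefinite program of size $m^{O(d)}$. Any certificate $H-E=\sum_rO_r^\dagger O_r$ with $O_r\in\Vs_d$ has $E\le E_d(H)$.

For thermal states, consider the three forms on $\Vs_d$ given by
\[
\mathsf A(O)=\omega(O^\dagger O),\qquad \mathsf B(O)=\omega(OO^\dagger),\qquad \mathsf C(O)=\omega(O^\dagger[H,O]),
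\]
viewed as matrices in any basis. Let $\Dop(\mathsf A\|\mathsf B)=\mathsf A^{1/2}\ln(\mathsf A^{1/2}\mathsf B^{-1}\mathsf A^{1/2})\mathsf A^{1/2}$. We call $\omega$ \emph{$\beta$-thermal} if
\begin{equation}\label{eq:EEB}
\omega([H,O])=0\ \text{ for all }O\in\Vs_{2d},\qquad \Dop(\mathsf A\|\mathsf B)\preceq\beta\,\mathsf C .
\end{equation}
At $\beta=\infty$, the second condition is $\mathsf C\succeq0$. These are the stationarity and matrix energy--entropy balance constraints of Fawzi, Fawzi, and Scalet~\cite{FFS}, imposed on $\Vs_d$. The Gibbs state $\omega_\beta$ satisfies them. The range of $\omega(P_i)$ over all $\beta$-thermal pseudo-states is therefore a \emph{certified interval} for $\langle P_i\rangle_\beta$.

\subsection{Limits on certifying the ground-state energy}
Our first theorem determines the value of the hierarchy up to logarithms.

\begin{maintheorem}[Sum-of-squares value of the sparse Pauli model]\label{thm:ground}
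There are constants $c,C>0$ such that, for any $1\le d\le cn/\log^2n$, with high probability
\[
(\log m)^{-C}\,(m/d)^{1/4}\ \le\ -E_d(H)\ \le\ (\log m)^{C}\,(m/d)^{1/4}.
\]
Moreover, for every fixed $0<\eta<1$ there is $c_\eta>0$ such that, for any $1\le d\le c_\eta n/\log n$, with high probability $-E_d(H)\ge m^{-\eta}(m/d)^{1/4}$.
\end{maintheorem}

For comparison, $\|H\|=O(1)$ with high probability once $m\ge n^2$~\cite{BKNPW,DKS}. If $m\ge n^3$, the hierarchy is still wrong by a factor $\Omega(m^{1/6-\eta})$ at level $d=c_\eta n/\log n$. At that level, $\dim\Vs_d\ge(m/d)^d=2^{\Omega(n)}$.

Theorem~\ref{thm:ground} also limits bounds on the partition function. Suppose one relaxes the Gibbs variational principle to level-$d$ pseudo-states, using any nonnegative substitute for the entropy. The resulting upper bound on $\ln\Tr e^{-\beta H}$ is at least $-\beta E_d(H)$. For $m\ge n^2$, the true value is $n\ln2+O(\beta)$.

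\subsection{Limits on certifying thermal values}
The constraints (\ref{eq:EEB}) tie a pseudo-state to a temperature, so one might expect them to exclude energies far below the spectrum. They do not.

\begin{maintheorem}[False thermal states]\label{thm:thermal}
There are constants $c,C>0$ such that the following holds with high probability, for any $m\ge n^2$ and $1\le d\le cn/\log^2n$. For every
\[
(\log m)^C\,d^{5/4}m^{-1/4}\le\beta\le\infty ,
\]
there is a $\beta$-thermal level-$d$ pseudo-state with $\omega(H)\le-(\log m)^{-C}(m/d)^{1/4}$. The certified intervals for $\langle P_1\rangle_\beta,\dots,\langle P_m\rangle_\beta$ have average length at least $(\log m)^{-C}(md)^{-1/4}$.
\end{maintheorem}

For example, take $m=n^3$ and $\beta=n^{2/3}$. The DKS algorithm finds any $\langle P_i\rangle_\beta$ to any inverse-polynomial accuracy in polynomial time. Certifying these values to an average accuracy of $m^{-1/2}$ through (\ref{eq:EEB}) requires a program of size $2^{\Omega(n/\log n)}$.

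Below the scale $\beta=m^{-1/4}$, the predictions can be certified directly. Level one certifies $\|H\|=O(m^{1/4})$. The Taylor remainder of $\nTr(P_ie^{-\beta H})$ or $\nTr(e^{-\beta H})$ at even order $k$ is at most $e^{\beta\|H\|}\beta^k\nTr(H^k)/k!$, where $\nTr=2^{-n}\Tr$. For fixed $k$, $m\ge n^2$, and $\beta\le m^{-1/4}$, this gives a polynomial-time error bar that is $O(m^{-k/4})$ with high probability.

\section{Our construction}
We describe the ideas here and give full proofs in the Appendices. Write $h=-H$, so that the goal is a large value of $h$.

\subsection{Continuing the resolvent}
Let $R(u)=\sum_j\kappa_ju^j$ be the $R$-transform of $h$, and set
\[
G(u)=\bigl(1+R(u)-uh\bigr)^{-1}.
\]
For small $u>0$, this is the resolvent $(z-h)^{-1}$ at $z=(1+R(u))/u$, normalized to be a state. The mean of $h$ in this state is $R(u)/u=u+\kappa_4u^3+\cdots$.

For a semicircle, $z=u+1/u$. As $u$ increases to one, $z$ reaches the spectral edge. Beyond one, $z$ moves away from the spectrum on the second sheet of the resolvent, while the mean of $h$ keeps growing. The cumulant corrections through order $\ell$ remain small until $u\approx(m/\ell)^{1/4}$. Our pseudo-state is the Taylor polynomial of $G$ of order $\ell\approx d\log m$, evaluated near this point.

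For freely independent terms, the same continuation gives Haagerup's positive definite functions~\cite{Haagerup}. The Taylor coefficients of $G$ are the free Appell polynomials~\cite{Anshelevich}. Related polynomials give degree-two solutions on random regular graphs~\cite{BKM}. Here we must prove positivity at high degree while keeping all commutation relations exact.

\subsection{Positivity from operator-valued decay}
Multiplication by $h$ is a signed walk on the subsets of $[m]$. Splitting each walk at its lowest height gives a factorization $G=LQL^\dagger$, with $L$ triangular and $Q$ block diagonal. An approximate factorization of this shape is central to Ref.~\cite{BHKKMP}. Ours is an exact identity of power series.

The main estimate is that the order-$j$ coefficient of $Q$ has \emph{operator} norm at most about $(\ell/m)^{j/4}$. In the scalar estimate of DKS, the exponent $1/4$ arises because each Pauli term in a contributing word appears at least four times. This is false for $Q$, where many terms appear only twice. A charging argument shows that the multiplicity is still at least four on average.

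\subsection{Thermal constraints}
Subtracting the physical resolvent from its continuation leaves an approximate eigenstate of $h$, with an eigenvalue far outside the spectrum. We correct it so that the eigenvalue equation holds exactly at low degree. We then show that every low-degree excitation above it costs a large energy. This gap pays for all of the entropy in (\ref{eq:EEB}), so an equal mixture with the true Gibbs state is $\beta$-thermal.

\section{Discussion}
The sparse Pauli model is easy to predict, yet hard to certify with the usual relaxations. Our lower bounds are unconditional, but they apply to hierarchies generated by the Hamiltonian terms. They do not exclude other kinds of certificates, or faster algorithms that give no certificate.

Two questions seem especially natural. The first is whether some distribution of Hamiltonians is computationally indistinguishable from (\ref{eq:model}) but has a real outlier where our pseudo-state has a false one. This would extend the obstruction to all efficient certificates. The second concerns real-time dynamics. A quantum computer estimates $\nTr(e^{-iHt})$ correctly on every instance, and we do not know whether the classical prediction can be certified at late times.

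\appendix
\section*{\LARGE Appendices}

\part{The ground-state energy}
Appendix~\ref{sec:prelim} fixes notation, and Appendix~\ref{sec:expansion} sets up the expansion. Appendix~\ref{sec:words} proves two combinatorial lemmas. Appendices~\ref{sec:lower} and~\ref{sec:upper} prove the two halves of Theorem~\ref{thm:ground}.

\section{Preliminaries}\label{sec:prelim}
We take $n$ sufficiently large and write $\lambda=\lceil\log_2m\rceil$. The constant $C$ may change from line to line. Define the matrix $W$ by $P_iP_{i'}=W_{ii'}P_{i'}P_i$.

\paragraph{Known facts.} We use four lemmas from Ref.~\cite{DKS}. The last is a special case of a theorem of Bandeira et al.~\cite{BKNPW}.
\begin{itemize}
\item[(F1)] \emph{Loop-freeness.} For some constant $\gamma>0$, with high probability no product of between $1$ and $\gamma n/\log n$ terms with distinct indices is proportional to $\mathbb I$.
\item[(F2)] Every nonempty product of distinct signs $W_{ii'}$, $i<i'$, has expectation at most $4^{-n}$ in absolute value.
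\item[(F3)] With high probability, $\|W\|\le C\sqrt m$.
\item[(F4)] For fixed Pauli strings and even $k$, $(\E_J\nTr H^k)^{1/k}\le2\sqrt{1+k\|W\|/(2m)}$.
\end{itemize}
If $m\ge n^2$, then $\|H\|\le C_0$ with high probability, for a constant $C_0$. This follows from (F3), (F4), Markov's inequality, and $\|H\|^{2n}\le2^n\nTr H^{2n}$.

\paragraph{The algebra of the terms.} Let $\mathcal A$ be the algebra generated by self-adjoint $x_1,\dots,x_m$, subject only to $x_i^2=1$ and $x_ix_{i'}=W_{ii'}x_{i'}x_i$. The ordered products $x_S$, $S\subseteq[m]$, form a basis. It is orthonormal for $\langle y,y'\rangle=\tau(y^*y')$, where the trace $\tau$ extracts the coefficient of $1$. For $y\in\mathcal A$, we write $\|y\|$ for the corresponding Hilbert norm.

Let $\Fs_k$ be the span of the $x_S$ of \emph{degree} $|S|=k$. We use $\Fs_{\le k}$ for sums of these spaces, and $\Pi_{\le k},\Pi_{<k}$ for the associated projections. Set $h=m^{-1/2}\sum_ix_i$. Left multiplication by $h$ equals $a^\dagger+a$, where $a^\dagger$ raises the degree by one and $a$ lowers it.

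The homomorphism $\pi(x_i)=-J_iP_i$ sends $h$ to $-H$. By (F1), $\nTr\,\pi(y)=\tau(y)$ when $y$ has degree at most $\gamma n/\log n$. For the values of $d$ in our theorems, $\pi$ therefore identifies $\Fs_{\le2d+1}$ with $\Vs_{2d+1}$. We will construct pseudo-states on $\mathcal A$ and use this identification.

\paragraph{Words.} For a word $w=w_1\cdots w_N$ over $[m]$, write $x_w=x_{w_N}\cdots x_{w_1}$. Its \emph{walk from $S$} is given by $X_0=S$ and $X_t=X_{t-1}\triangle\{w_t\}$. The letters of $X_t$ are \emph{present} at time $t$, and $|X_t|$ is the \emph{height}. A \emph{subword} always consists of consecutive positions.

A word is \emph{closed} if every letter occurs an even number of times. For a closed word and $i\ne i'$, let $\nu(i,i')$ be the parity of the number of occurrences of $i'$ at which $i$ is present. It is symmetric and independent of $S$. Sorting the word gives $x_w=\prod_{i<i'}W_{ii'}^{\nu(i,i')}$. As in Ref.~\cite{DKS}, a closed word is \emph{balanced} if every $\nu(i,i')$ vanishes. Balanced words have $x_w=1$, and other closed words have $|\E x_w|\le4^{-n}$ by (F2). Pairing up equal letters shows that there are at most $(Nm)^{N/2}$ closed words of length $N$.

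\section{Free cumulant expansion of the resolvent}\label{sec:expansion}

\begin{definition}[Routes]
A \emph{route} through $w$ is a sequence of \emph{visited} times $0=t_0<\dots<t_r=|w|$. Each move is either a \emph{step} over one letter, with weight $1$, or a \emph{jump} over a nonempty closed subword $v$, with weight $-\chi(v)$. The weight of a route is the product of the weights of its moves. The integers $\chi(v)$ are defined recursively by
\begin{equation}\label{eq:chi}
\sum_{\text{routes through }v}\text{weight}=0\qquad\text{for every nonempty closed word }v.
\end{equation}
Given a starting set $S$, a route is \emph{admissible} if $|X_t|\ge|S|$ at every visited time. Let $c(S,w)$ be the total weight of the admissible routes.
\end{definition}
For example, $\chi(ii)=1$. Neither $\chi$ nor $c$ depends on the Hamiltonian.

\begin{lemma}[Size of the coefficients]\label{lem:size}
For every nonempty word, $|c(S,w)|\le6^{|w|}$.
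\end{lemma}
\begin{proof}
Let $s_1=1$, and let $s_j=\sum s_{j_1}\cdots s_{j_r}$, summed over compositions of $j$ into at least two parts. By induction, $|\chi(v)|\le s_{|v|}$. Hence $|c(S,w)|\le2s_{|w|}$. The series $\sum_js_ju^j$ is the least nonnegative solution of $s=u+s^2/(1-s)$. At $u=1/6$ this equation has the solution $s=1/4$, so $s_j\le6^j/4$.
\end{proof}

The next lemma extends the vanishing lemma for isolated chords in Ref.~\cite{DKS}.

\begin{lemma}[Cancellation]\label{lem:cancel}
Suppose that $i$ occurs exactly twice in $w$, and that the subword $v$ between its occurrences is closed.
\begin{itemize}
\item[(a)] If $w$ is closed and $w\ne ii$, then $\chi(w)=0$.
\item[(b)] If $i\notin S$ and the walk from $S$ has height at least $|S|$ whenever $i$ is present, then $c(S,w)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
A jump passes over both occurrences of $i$ or neither. Call it \emph{long} if it passes over both and is not the jump over $ii$.

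A route with no long jump visits the times just before and just after $ivi$. Between them it takes a step, a route through $v$, and another step. If $v$ is empty, it may instead jump over $ii$. These options have total weight zero, by (\ref{eq:chi}) if $v$ is nonempty and by $\chi(ii)=1$ otherwise. Thus the routes with no long jump cancel.

For (a), induct on $|w|$. Long jumps over proper subwords have weight zero. Only the single jump over $w$ remains in (\ref{eq:chi}), so $\chi(w)=0$. For (b), all long jumps have weight zero by (a). By hypothesis, admissibility does not restrict the options across $ivi$, so the same cancellation applies.
\end{proof}

Define the scalar power series
\[
R(u)=\sum_{v\text{ closed, nonempty}}(u/\sqrt m)^{|v|}\chi(v)\,x_v=\sum_{j\ge2}\kappa_ju^j,\qquad \kappa_2=1,
\]
and let $G(u)=(1+R(u)-uh)^{-1}=\sum_{r\ge0}(uh-R)^r$. In this expansion, each factor $uh$ is a step and each factor $-R$ is a jump. Equation~(\ref{eq:chi}) therefore gives $\tau(G(u))=1$. This is the moment--cumulant relation, so the $\kappa_j$ are the free cumulants of $h$.

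View $1+R-uh$ as an operator of left multiplication. Compress it to degrees at least $k$, invert it as a power series, and let $Q_k(u)=\sum_ju^jQ_{k,j}$ be the diagonal block of the inverse on $\Fs_k$. The coefficients $Q_{k,j}$ are Hermitian, and $Q_{k,0}=1$. The compression keeps exactly the admissible routes, so
\begin{equation}\label{eq:Qkj}
Q_{k,j}\,x_S=m^{-j/2}\sum_{w\in[m]^j:\ |X_j|=k}c(S,w)\,x_wx_S ,\qquad |S|=k.
\end{equation}

\begin{lemma}[Factorization]\label{lem:factor}
Let $Q=\bigoplus_kQ_k$. Left multiplication by $G$ equals
\[
(1-uQa^\dagger)^{-1}\,Q\,(1-uaQ)^{-1}.
\]
Moreover, $Q_0=1$, $R=u^2\langle h,Q_1h\rangle$, and $aa^\dagger=1+Q_{k,2}$ on $\Fs_k$.
\end{lemma}
\begin{proof}
The Schur complement formula gives $Q_k^{-1}=1+R-u^2aQ_{k+1}a^\dagger$. Hence
\[
(1-uaQ)\,Q^{-1}(1-uQa^\dagger)=Q^{-1}-u(a+a^\dagger)+u^2aQa^\dagger=1+R-uh .
\]
Also $Q_0=\tau(G)=1$. The remaining claims follow from the recursion at $k=0$ and at order $u^2$.
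\end{proof}

\section{Counting balanced words}\label{sec:words}

\subsection{The number of distinct letters}
\begin{lemma}[Average multiplicity]\label{lem:tokens}
Let $w=w^{(1)}\cdots w^{(p)}$ be balanced. Start its walk at $S_0=S$, and let $S_r$ be the position after $w^{(r)}$. Suppose that $|S_r|=|S|=k$ and $c(S_{r-1},w^{(r)})\ne0$ for every $r$. Then at most $|w|/4$ distinct letters of $w$ lie outside $S$.
\end{lemma}
\begin{proof}
Choose an admissible route of nonzero weight through each $w^{(r)}$, and concatenate these routes. Call a letter a \emph{chord} if it lies outside $S$ and occurs exactly twice in $w$. Since $w$ is balanced, the subword between the occurrences of a chord is closed. We need two facts.
\begin{itemize}
\item[(i)] \emph{Every chord is present at some time of height at most $k$.} If its occurrences lie in different pieces, it belongs to some $S_r$. Otherwise, apply Lemma~\ref{lem:cancel}(b) to its piece.
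\item[(ii)] \emph{No jump of the route passes over an occurrence of a chord.} By Lemma~\ref{lem:cancel}(a), such a jump would be over $ii$. It starts at height at least $k$, so $i$ would be present only at height at least $k+1$. This contradicts (i).
\end{itemize}

\emph{Scores.} A \emph{stay} is a maximal interval of times during which a given letter is present. There are $k+|w|/2$ stays. For each letter outside $S$, call its first stay \emph{opening} and its last stay \emph{closing}. Give each stay the score $1-\mathbf 1[\text{opening}]-\mathbf 1[\text{closing}]$. If $b$ letters of $w$ lie outside $S$, the total score is $k+|w|/2-2b$. It suffices to show that the total is at least $k$. The only stays with a negative score are those of chords, which score $-1$.

\emph{Tokens.} Keep a list of letters, initially $S$ in any order. A step that adds a letter appends it to the list. A step that removes a letter deletes it from the list. Jumps leave the list unchanged. At each visited time, the list consists of the present letters, so it always has at least $k$ entries. Its first $k$ entries each hold a token.

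A token moves from one stay to another in two ways. In a \emph{handover}, a step removes its holder $i$, and the token passes to the first non-holder $i'$ in the list. In a \emph{break}, its holder disappears and returns during a jump, and the token passes to the next stay of that letter. No stay is used twice, because a token remains on a stay until that stay ends.

In a handover, the old stay cannot be closing while the new stay is opening. Suppose that both held. Then $i'$ has occurred only once so far, at the step that appended it. The letter $i$ was present at that step, since it precedes $i'$ in the list. After the handover, $i$ is never present again. Hence $\nu(i,i')=1$, which contradicts balance.

In a break, the old stay is not closing and the new stay is not opening. Finally, each token starts and ends on a letter of $S$. A token with $r$ handovers and $r'$ breaks therefore uses $r+r'+1$ stays, with total score at least $r'+1$. All used stays together score at least $k$ plus the total number of breaks.

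\emph{Unused chords.} Consider a time of height at most $k$. There are $k$ holders, and a chord whose stay is unused is not among them. So the number of unused chords present is at most the number of absent holders. Holders can be absent only inside jumps.

By (i), each unused chord is therefore present at a time of height at most $k$ inside some jump. By (ii), it is present throughout that jump. Fix one such time in each of these jumps. Each holder absent at that time accounts for a different break. Thus the number of unused chords is at most the number of breaks, and the total score is at least $k$.
\end{proof}

\subsection{The number of words on a fixed alphabet}
The next bound is a weak form of the combinatorial conjecture in Ref.~\cite{DKS}, with a polylogarithm in place of a constant. Its proof records a small sample that constrains everything else, in the spirit of Refs.~\cite{KW,Clarkson}.

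\begin{lemma}[Balanced words]\label{lem:count}
For $N\le m$, there are at most $N^{N/2}\lambda^{CN}$ balanced words of length $N$ over a given alphabet of at most $N$ letters.
\end{lemma}
\begin{proof}
Sort the letters into dyadic classes by multiplicity. There are at most $(\lambda+1)^{2N}$ assignments of classes to letters and positions. Deleting all copies of a letter preserves balance, so we may treat each class separately. It suffices to prove the bound for words of length $N$ on $b$ given letters, all with multiplicity in $(\mu/2,\mu]$. In particular, $b\mu\le2N$.

Put $D=\mu\lambda^4$ and $\Lambda=\mu\lambda^5$. If $D>N$, then $b<2\lambda^4$ and the trivial bound $b^N$ suffices. Assume $D\le N$. Fix a balanced word, start its walk at the empty set, and view $X_t$ as a vector in $\mathbb F_2^b$.

\emph{Step 1: a sample.} There is a set $A$ of at most $N/(\mu\lambda)$ letters with the following property. For every $T\subseteq[N]$ with $|T|\le N/D$, all but $b/\lambda$ letters $i$ satisfy
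\begin{equation}\label{eq:span}
(X_t(i))_{t\in T}\in\operatorname{span}\{(X_t(i'))_{t\in T}:i'\in A\}.
\end{equation}
To see this, draw $s=\lfloor\lambda^3N/D\rfloor$ uniform letters independently. If the property fails for $T$, each draw had probability at least $1/\lambda$ of enlarging the span, yet at most $N/D$ draws did so. By a Chernoff bound, this has probability at most $e^{-s/(8\lambda)}\le e^{-\lambda^2N/(16D)}$. A union bound over the at most $e^{\lambda N/D}$ sets $T$ proves the claim.

\emph{Step 2: the dense positions.} Let $Y_t$ be the restriction of $X_t$ to $A$. Choose $F\subseteq[N]$ to maximize $|F|-\Lambda\dim U$, where $U=\operatorname{span}\{Y_t:t\in F\}$. Comparison with the empty set gives $\dim U\le N/\Lambda$. By maximality, any $q$ positions outside $F$ give vectors of rank at least $q/\Lambda$ modulo $U$. Edmonds' covering theorem~\cite{Edmonds} states that this rank condition suffices to partition $[N]\setminus F$ into $\Lambda$ sets, each linearly independent modulo $U$.

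Let $T$ consist of every $D$-th element of $F$. Cut the word after each position in $T$. This gives at most $2N/D$ blocks, each containing at most $D$ positions of $F$. Call a letter \emph{exceptional} if it violates (\ref{eq:span}) for this $T$.

The parities of the numbers of occurrences of $i$ in the blocks are a linear function of $(X_t(i))_{t\in T}$. For non-exceptional letters, these parity vectors lie in the span of those of $A$. This span has dimension at most $\dim U$. Choose, by a fixed rule, at most $N/\Lambda$ \emph{pivot} blocks whose coordinates determine every vector in the span.

\emph{Step 3: the record.} Record $A$, $F$, and the exceptional letters. Also record every occurrence of a letter that is exceptional or in $A$, and the letter at every position of $F$ in a pivot block. This specifies at most $4N/\lambda$ positions. Since $b\le2^\lambda$, there are $2^{O(N)}$ possible records. A record determines $Y$, $U$, the blocks, and the pivots.

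\emph{Step 4: the remaining letters.} Fix a record and put $\zeta=(N\lambda^5)^{-1/2}$. Consider a remaining letter, with position set $I$. Balance gives $\sum_{t\in I}Y_t=0$. Thus the set $I'=I\setminus F$ satisfies $\sum_{t\in I'}Y_t\in U$. Let $\xi$ be a uniform character of $\mathbb F_2^A/U$. Summing over all such sets $I'$ gives
\[
\sum_{I'}\zeta^{|I'|}=\E_\xi\prod_{t\notin F}\bigl(1+\zeta\xi(Y_t)\bigr)
\le\E_\xi\exp\Bigl(\zeta\sum_{t\notin F}\xi(Y_t)\Bigr)
\le\cosh(\Lambda\zeta)^{N/\Lambda}\le e^{\mu/2}.
\]
The second inequality is H\"older's inequality over the $\Lambda$ sets from Step 2. Within each of these sets, the signs $\xi(Y_t)$ are independent and uniform.

Given $I'$, the record determines the parity of $I$ in each pivot block, and hence in every block. It therefore determines the parity of $I\cap F$ in every block. The sum of $\zeta^{|I\cap F|}$ over the remaining choices is at most $\cosh(D\zeta)^{2N/D}\le e^{\mu/\lambda}$. Altogether, $\sum_I\zeta^{|I|}\le e^\mu$ for each remaining letter.

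The position sets have total size at most $N$. So the number of words with this record is at most $\zeta^{-N}e^{\mu b}\le(N\lambda^5)^{N/2}e^{2N}$.
\end{proof}

\section{A pseudo-state of low energy}\label{sec:lower}

\subsection{Operator-valued decay}
\begin{proposition}\label{prop:decay}
Let $K\ge1$ and $2K\le\ell\le n/(2\lambda)$ be integers. For an absolute constant $C_1\ge1$, put
\[
\Theta=\lambda^{-C_1}\,m^{-4K/\ell}\,(m/\ell)^{1/4}.
\]
With probability at least $1-1/m$, we have $\|Q_{k,j}\|\le\Theta^{-j}$ for all $k\le K$ and $j\le\ell$.
\end{proposition}
\begin{proof}
Fix $k$ and $j\ge1$. Choose an even $p$ such that $N=pj$ lies in $[\ell,3\ell]$. By (\ref{eq:Qkj}),
\[
\Tr Q_{k,j}^p=m^{-N/2}\sum_{|S|=k}\ \sum_w\ x_w\prod_{r=1}^pc(S_{r-1},w^{(r)}).
\]
The inner sum is over closed words with $p$ pieces of length $j$, each ending at height $k$. The product of coefficients is at most $6^N$ in absolute value, by Lemma~\ref{lem:size}.

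By Lemma~\ref{lem:tokens}, a contributing balanced word uses only letters from $S$ and from some set of size $\lfloor N/4\rfloor$. There are at most $(4em/N)^{N/4}$ such sets. The combined alphabet has at most $N$ letters, so Lemma~\ref{lem:count} applies. For all other words we use (F2). This gives
\[
\E\Tr Q_{k,j}^p\le\frac{m^k6^N}{m^{N/2}}\Bigl[\Bigl(\frac{4em}N\Bigr)^{N/4}N^{N/2}\lambda^{CN}+4^{-n}(Nm)^{N/2}\Bigr]
\le m^k\lambda^{C'N}\Bigl(\frac Nm\Bigr)^{N/4},
\]
where we used $4^{-n}\le m^{-N/2}\le(Nm)^{-N/4}$. By Markov's inequality, $\|Q_{k,j}\|^p$ exceeds $m^3$ times this bound with probability at most $m^{-3}$. Now take $p$-th roots, using $1/p\le j/\ell$ and $k+3\le4K$. A union bound over at most $m^2$ pairs $(k,j)$ completes the proof.
\end{proof}

\subsection{Truncating the series}\label{sec:truncate}
Work on the event of Proposition~\ref{prop:decay}. Put
\[
\theta=m^{-20K/\ell}\,\Theta/200,
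\]
and assume in this subsection that $\theta\ge100$. By Lemma~\ref{lem:factor}, $\|aa^\dagger-1\|\le0.01$ on $\Fs_{\le K}$. In particular, $a$ and $a^\dagger$ have norm at most $1.01$ there.

We use the following form of Cauchy's estimate. Suppose that a vector- or operator-valued polynomial has norm at most $Z$ on the circle $|u|=\Theta/2$. Then its terms of order above $\ell$, evaluated at $u=\theta$, have total norm at most
\begin{equation}\label{eq:cauchy}
Z\sum_{j>\ell}(2\theta/\Theta)^j\le Z\,m^{-20K}.
\end{equation}

Let $\rho(u)$ and $\bar Q(u)$ be the Taylor polynomials of $G$ and $Q$ of order $\ell$. Write $\rho=\rho(\theta)$ and $\bar Q=\bar Q(\theta)$. The element $\rho$ is a real polynomial in $h$, with $\tau(\rho)=1$. Let $M$ be left multiplication by $\rho$, compressed to $\Fs_{\le K}$. Compressing $a^\dagger$ to the same space, define
\[
L=(1-\theta\bar Qa^\dagger)^{-1},\qquad \bar M=L\bar QL^\dagger .
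\]

\begin{lemma}[Positivity]\label{lem:positive}
On $\Fs_{\le K}$, we have $\|\bar Q-1\|\le0.01$, $\|L^{-1}\|\le2\theta$, and $\|M-\bar M\|\le m^{-19K}$. Consequently, $M\succ0$ and $\tau(\rho h)\ge\theta/2$.
\end{lemma}
\begin{proof}
The first bound is a geometric series, and the second follows from it. For the third, consider
\[
\bar M(u)=(1-u\bar Q(u)a^\dagger)^{-1}\,\bar Q(u)\,(1-ua\bar Q(u))^{-1}.
\]
Each inverse is a geometric series that terminates at the $K$-th power, so $\bar M(u)$ is a polynomial. The left factor in Lemma~\ref{lem:factor} never lowers the degree, and the right factor never raises it. Hence $\bar M(u)$ agrees with the compression of $G(u)$ through order $\ell$. On $|u|=\Theta/2$, we have $\|\bar Q(u)\|\le2$ and
\begin{equation}\label{eq:circle}
\|\bar M(u)\|\le8(1.01\,\Theta)^{2K}\le m^K .
\end{equation}
Now (\ref{eq:cauchy}) gives the third bound.

It follows that $M\succeq0.99/(4\theta^2)-m^{-19K}\succ0$. Finally, $\bar M1=L1$, whose degree-one part is $\theta\bar Qh$. Therefore $\tau(\rho h)=\langle h,M1\rangle\ge0.99\,\theta-m^{-19K}$.
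\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:ground}]
Take $K=d$, and suppose first that $\theta\ge100$. The functional $y\mapsto\tau(\rho y)$ is normalized, and $\tau(\rho yy^*)=\langle y,My\rangle\ge0$ for $y\in\Fs_{\le d}$. It is thus a level-$d$ pseudo-state, and $-E_d(H)\ge\theta/2$.

If $\theta<100$, use a true ground state. By (F1), $\nTr H=\nTr H^3=0$ and $\nTr H^2=1$. Hence $\nTr[(H+1)(H-1)^2]=0$. Since $H\ne\mathbb I$, some eigenvalue is at most $-1$. In both cases,
\[
-E_d(H)\ge\theta/100\ge\lambda^{-C}m^{-24d/\ell}(m/\ell)^{1/4}.
\]
The first lower bound follows from $\ell=2d\lambda$, and the second from $\ell=d\lceil48/\eta\rceil$. For small enough $c$ and $c_\eta$, both choices satisfy $\ell\le n/(2\lambda)$ and $4d+2\le\gamma n/\log n$.
\end{proof}

\section{A matching certificate}\label{sec:upper}
We apply the theta-function argument of Refs.~\cite{HO,GHG} to $H^d$. Let $W^{(d)}$ be the matrix of commutation signs between the $x_S$ with $|S|\le d$. Its dimension is $\Delta\le(em/d)^d$.

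\begin{lemma}\label{lem:theta}
Every level-$d$ pseudo-state satisfies $\omega(H)^{2d}\le\|W^{(d)}\|\,\tau(h^{2d})$.
\end{lemma}
\begin{proof}
Multiply each $x_S$ by a phase to make it self-adjoint, and let $O_S$ be its image under $\pi$. Then $H^d=\sum_Sc_SO_S$ for a real vector $c$ with $\|c\|^2=\tau(h^{2d})$.

The matrix $Z_{ST}=\operatorname{Re}\omega(O_SO_T)$ is positive semidefinite with unit diagonal, and it vanishes on anticommuting pairs. So $Z$ equals the entrywise product $Z\circ W^{(d)}$. The Schur product theorem then gives $Z\preceq\|W^{(d)}\|$. Hence $\omega(H^{2d})=c^\top Zc\le\|W^{(d)}\|\,\tau(h^{2d})$.

The polynomial $t^{2d}$ minus its tangent line at $t=\omega(H)$ is nonnegative. It is therefore a sum of squares of polynomials of degree at most $d$. This gives $\omega(H)^{2d}\le\omega(H^{2d})$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ground}]
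The matrix $W^{(1)}$ is $W$ with one extra row and column. By (F3) and Lemma~\ref{lem:theta}, $-E_d(H)\le-E_1(H)\le Cm^{1/4}$. This suffices for $d<\lambda$.

Now let $\lambda\le d\le n/\lambda^2$, and put $p=2\lambda$. Expand $\Tr(W^{(d)})^p$ over cyclic sequences $S_1,\dots,S_p$. Let $v_i\in\mathbb F_2^p$ indicate which of these sets contain $i$. The summand is
\[
\prod_{i<i'}W_{ii'}^{\,v_i^\top\Omega v_{i'}},
\]
where $\Omega$ is the adjacency matrix of the $p$-cycle. Over $\mathbb F_2$, this is an alternating form of rank $p-2$. By (F2), the expectation is at most $4^{-n}$ unless the form vanishes on the span of the $v_i$. In that case the span has dimension at most $p/2+1$.

Row and column ranks agree, so the indicator vectors of the $S_r$ then have rank at most $p/2+1$. There are at most $2^{p^2}\Delta^{p/2+1}$ such sequences. Since $\Delta^{p/2}\le4^n$,
\[
\E\Tr(W^{(d)})^p\le2^{p^2+1}\Delta^{p/2+1}.
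\]
With high probability, $\|W^{(d)}\|\le2^{p+2}\Delta^{1/2+1/p}$. Thus $\|W^{(d)}\|^{1/(2d)}\le C(m/d)^{1/4}$.

A closed word of length $2d$ has at most $d$ distinct letters. Lemma~\ref{lem:count} and (F2) give
\[
\E\,\tau(h^{2d})\le m^{-d}\Bigl[\binom md(2d)^d\lambda^{Cd}+4^{-n}(2dm)^d\Bigr]\le\lambda^{C'd}.
\]
By Markov's inequality, $\tau(h^{2d})^{1/(2d)}\le\lambda^C$ with high probability. Lemma~\ref{lem:theta} completes the proof.
\end{proof}

\part{Thermal states}
We now assume $m\ge n^2$ and $d\le cn/\log^2n$. We use Appendix~\ref{sec:truncate} with $K=2d+1$ and $\ell=2K\lambda$, so that
\[
\theta\ge\lambda^{-C}(m/d)^{1/4}\ge m^{1/9}.
\]
We work on the event that $\|H\|\le C_0$, that Proposition~\ref{prop:decay} holds, and that (F1) holds. For small $c$, (F1) covers all degrees up to $2\ell$.

\section{A false eigenstate with a gap}
The goal of this section is the following statement.

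\begin{proposition}\label{prop:eigen}
With high probability, there are a number $z\in[0.99\,\theta,1.01\,\theta]$ and a level-$d$ pseudo-state $\psi$ such that
\begin{align}
\psi(hy)=\psi(yh)&=z\,\psi(y)&&\text{for }y\in\Fs_{\le2d},\label{eq:eigen}\\
\psi\bigl(y(z-h)y^*\bigr)&\ge\tfrac z2\bigl(\psi(yy^*)-|\psi(y)|^2\bigr)&&\text{for }y\in\Fs_{\le d}.\label{eq:gap}
\end{align}
\end{proposition}

\subsection{Correcting an approximate solution}
Write right multiplication by $h$ as $\tilde a^\dagger+\tilde a$, so that $\tilde ay=(ay^*)^*$. These operators obey the same norm bounds as $a^\dagger$ and $a$. Left and right multiplication commute, so $[a,\tilde a]=0$. In $[a,\tilde a^\dagger]$, only the terms that use the same letter on both sides survive:
\[
[a,\tilde a^\dagger]\,x_S=\frac1m\Bigl(\sum_{i\notin S}-\sum_{i\in S}\Bigr)x_ix_Sx_i .
\]
Condition on the Pauli strings indexed by $S$, and suppose that their product is not proportional to $\mathbb I$. Then $x_ix_Sx_i=\pm x_S$, with independent uniform signs for $i\notin S$. There are $e^{o(n)}$ sets of size at most $K$. By Hoeffding's inequality, a union bound, and (F1), with high probability
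\begin{equation}\label{eq:comm}
\|[a,\tilde a^\dagger]\|\le0.01\quad\text{on }\Fs_k,\qquad1\le k\le K.
\end{equation}
We add this to our event.

\begin{lemma}[Self-adjoint correction]\label{lem:correct}
Let $f$ be a real polynomial in $h$, and let $3\le z\le m^{1/4}$. There is a self-adjoint $\delta\in\Fs_{\le K}$ with $\Pi_{<K}\bigl((z-h)\delta-f\bigr)=0$ and $\|\delta\|\le m^K\|\Pi_{<K}f\|$.
\end{lemma}
\begin{proof}
We choose the homogeneous parts $\delta_k$ in order, starting from $\delta_0=0$. Suppose that $e=(z-h)\delta_{\le k}-f$ vanishes below degree $k$. We need a self-adjoint $\delta_{k+1}$ with $a\delta_{k+1}=e_k$. For $k=0$, take $\delta_1=e_0h$.

Let $k\ge1$. Since $f$ commutes with $h$, we have $e(z-h)=(z-h)e^*$. In degree $k-1$, this says $\tilde ae_k=ae_k^*$. Define $\partial_1:\Fs_{k+1}\to\Fs_k\oplus\Fs_k$ and $\partial_0:\Fs_k\oplus\Fs_k\to\Fs_{k-1}$ by
\[
\partial_1y=(ay,\tilde ay),\qquad\partial_0(y,y')=\tilde ay-ay'.
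\]
Then $\partial_0\partial_1=0$ and $(e_k,e_k^*)\in\ker\partial_0$. By (\ref{eq:comm}),
\[
\partial_1\partial_1^\dagger+\partial_0^\dagger\partial_0=
\begin{pmatrix}aa^\dagger+\tilde a^\dagger\tilde a&[a,\tilde a^\dagger]\\ {}[a,\tilde a^\dagger]^\dagger&\tilde a\tilde a^\dagger+a^\dagger a\end{pmatrix}\succeq0.98 .
\]
Thus $\partial_1\partial_1^\dagger$ maps $\ker\partial_0$ to itself and is at least $0.98$ there. It follows that $\partial_1y=(e_k,e_k^*)$ has a solution with $\|y\|\le2\|e_k\|$. The element $y^*$ is also a solution, so we take $\delta_{k+1}=(y+y^*)/2$.

We obtain $\|\delta_{k+1}\|\le2(z\|\delta_k\|+1.01\|\delta_{k-1}\|+\|f_k\|)$. By induction, $\|\delta_k\|\le(4z)^k\|\Pi_{<K}f\|$, which gives the claimed bound.
\end{proof}

\subsection{Completing the construction}
\begin{proof}[Proof of Proposition~\ref{prop:eigen}]
\emph{The eigenvalue equation.} Let $\bar R$ be the Taylor polynomial of $R$ of order $\ell$, and put $z=(1+\bar R(\theta))/\theta$. Lemma~\ref{lem:factor} gives $|\kappa_{j+2}|\le\Theta^{-j}$ for $j\le\ell$, so $z$ lies in the stated range.

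The polynomial $(1+\bar R(u)-uh)\rho(u)-1$ has no terms of order at most $\ell$. On $|u|=\Theta/2$, Eq.~(\ref{eq:circle}) and Cauchy's estimate give $\|\Pi_{\le K}\rho(u)\|\le(\ell+1)m^K$. Also $|\bar R(u)|\le\Theta^2$ there. So the part of this polynomial below degree $K$ has norm at most $m^{3K}$ on the circle. By (\ref{eq:cauchy}),
\[
\bigl\|\Pi_{<K}\bigl((z-h)\theta\rho-1\bigr)\bigr\|\le m^{-17K}.
\]
Let $g=\sum_{r=0}^{\ell-1}z^{-r-1}h^r$ be the truncated physical resolvent. Then $(z-h)g=1-(h/z)^\ell$. By (F1), $\|(h/z)^\ell\|\le(C_0/z)^\ell\le m^{-20K}$. Apply Lemma~\ref{lem:correct} to $f=(z-h)(\theta\rho-g)$. It gives $\delta$ with $\|\delta\|\le m^{-15K}$. Set
\[
\sigma=\rho-(g+\delta)/\theta,\qquad\psi(y)=\tau(\sigma y)/\tau(\sigma).
\]
The element $\sigma$ is self-adjoint, and $(z-h)\sigma$ vanishes in degrees up to $2d$. This proves (\ref{eq:eigen}), once we know that $\tau(\sigma)\ne0$.

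We have $\|\pi(g)\|\le2/\theta$ in operator norm. Multiplication by $\delta$ has norm at most the sum of the absolute values of its coefficients, which is at most $m^{-14K}$. By (F1) and Lemma~\ref{lem:positive},
\begin{equation}\label{eq:close}
\bigl|\tau(y^*\sigma y')-\langle y,\bar My'\rangle\bigr|\le3\theta^{-2}\|y\|\,\|y'\|\qquad\text{for }y,y'\in\Fs_{\le K}.
\end{equation}
Taking $y=y'=1$ shows that $\tau(\sigma)>0$.

\emph{Positivity.} Consider the Hermitian forms $\tau(y^*\sigma y')$ and $\tau(y^*\sigma y'h)$ on $\Fs_{\le d}$. By (\ref{eq:eigen}), both vanish if either argument lies in $\mathcal N=(z-h)\Fs_{\le d-1}$. The compression of $z-h$ to $\Fs_{\le d-1}$ is invertible, so $\Fs_{\le d}=\Fs_d\oplus\mathcal N$. We may therefore restrict both forms to $\Fs_d$.

For $y\in\Fs_d$, put $\xi=L^\dagger y$. The degree-$d$ part of $\xi$ is $y$, so $\|\xi\|\ge\|y\|$. By (\ref{eq:close}),
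\begin{equation}\label{eq:pd}
\tau(y^*\sigma y)\ge0.98\,\|\xi\|^2 .
\end{equation}
Thus $\psi$ is a pseudo-state, and the first form is an inner product on $\Fs_{\le d}/\mathcal N$.

\emph{The gap.} We have $\langle y,\bar M(yh)\rangle=\langle\xi,T\xi\rangle$, where
\[
T=\Pi_{\le d}\,L^{-1}\bar M(\tilde a^\dagger+\tilde a)(L^\dagger)^{-1}\,\Pi_{\le d}
=\Pi_{\le d}\,\bar Q(1-\theta a\bar Q)^{-1}(\tilde a^\dagger+\tilde a)(1-\theta a\bar Q)\,\Pi_{\le d}.
\]
The part of $T$ that raises the degree is $\bar Q\tilde a^\dagger$, which has norm at most $1.03$. The part that preserves the degree is $\theta\bar Q[a\bar Q,\tilde a^\dagger]$. By (\ref{eq:comm}) and Lemma~\ref{lem:positive}, this has norm at most $0.04\,\theta$ in degrees $1,\dots,d$.

Replacing $\bar M$ by $M$ makes $T$ Hermitian, because left and right multiplication commute. The replacement changes $T$ by at most $m^{-18}$ in norm. Hence the lowering part of $T$ is within $2d\,m^{-18}$ of the adjoint of the raising part.

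If $\xi$ has no degree-zero part, we conclude that $|\langle\xi,T\xi\rangle|\le(0.04\,\theta+3)\|\xi\|^2$. With (\ref{eq:close}) and (\ref{eq:pd}), this gives
\[
\tau(y^*\sigma yh)\le\tfrac z2\,\tau(y^*\sigma y)
\]
on a subspace of $\Fs_{\le d}/\mathcal N$ of codimension at most one. By the min--max principle, the second form has at most one eigenvalue above $z/2$ relative to the first. By (\ref{eq:eigen}), the class of $1$ is an eigenvector with eigenvalue $z$. Decomposing $y$ along this eigenvector and its orthogonal complement proves (\ref{eq:gap}).
\end{proof}

\section{Energy--entropy balance}
The map $\Dop$ is homogeneous, jointly convex, decreasing in its second argument, and covariant under congruence; see Ref.~\cite{FFS} for background. We also need to control its growth in the first argument. The proof below is a quantitative version, for $x\ln x$, of the conditional negativity of Loewner matrices~\cite{BS}.

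\begin{lemma}[Growth of the matrix relative entropy]\label{lem:entropy}
Let $\Gamma\ge2$. Let $\mathsf A,\mathsf B\succ0$ and $\mathsf V\succeq0$ have dimension at most $\Gamma$, and suppose that $\mathsf A+\mathsf V\preceq\Gamma\mathsf B$. Then
\[
\Dop(\mathsf A+\mathsf V\|\mathsf B)\preceq\Dop(\mathsf A\|\mathsf B)+20\ln(\Gamma)\,\mathsf V .
\]
\end{lemma}
\begin{proof}
By congruence, assume that $\mathsf B=1$. Then $\Dop(X\|1)=X\ln X$. Differentiate along the segment from $\mathsf A$ to $\mathsf A+\mathsf V$. In the eigenbasis of $X$, the derivative is $\Phi\circ\mathsf V$, by the Daleckii--Krein formula~\cite{Bhatia}. Here $\Phi$ is the matrix of divided differences of $x\ln x$ at the eigenvalues $\alpha_i\in(0,\Gamma]$ of $X$. By the Schur product theorem, it suffices to prove $c^\top\Phi c\le20\ln(\Gamma)(\sum_ic_i)^2$ for all real $c$.

The identity $x\ln x=\int_0^\infty\bigl(\frac x{1+t}-\frac x{1+tx}\bigr)\frac{dt}t$ gives
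\[
c^\top\Phi c=\int_0^\infty\Bigl(\frac{r(0)^2}{1+t}-r(t)^2\Bigr)\frac{dt}t,\qquad r(t)=\sum_i\frac{c_i}{1+t\alpha_i}.
\]
Write $r=p/q$, with $q=\prod_i(1+t\alpha_i)$ and $\deg p\le\Gamma$. On $[0,\Gamma^{-2}]$, we have $1\le q\le e$ and $0\le q'/q\le\Gamma^2$. Let $\mu$ be the maximum of $|r|$ on this interval. Markov's inequality for polynomials gives $|p'|\le2e\Gamma^4\mu$ there. Hence $|r'|\le\mu/s$, where $s=1/(7\Gamma^4)$.

Put $t_0=s^2/32$. The integral over $[0,t_0]$ is at most $2\mu^2t_0/s=\mu^2s/16$. On the other hand, $|r|\ge\mu/2$ on a subinterval of $[t_0,1]$ of length $s/4$. So $\int_{t_0}^\infty r^2\,dt/t\ge\mu^2s/16$. These contributions cancel, leaving
\[
c^\top\Phi c\le r(0)^2\ln(1+1/t_0)\le20\ln(\Gamma)\,r(0)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thermal}]
Transfer $\psi$ to $\Vs_{2d+1}$ through $\pi$, and set $\omega=(\psi+\omega_\beta)/2$. Both summands are stationary, the first by (\ref{eq:eigen}).

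Let $\mathsf S(O)=|\psi(O)|^2$ and $\mathsf V=\mathsf A^\psi-\mathsf S$. By Cauchy--Schwarz, $\mathsf V\succeq0$ and $\mathsf B^\psi\succeq\mathsf S$. For $O=\pi(y^*)$, Eq.~(\ref{eq:eigen}) gives $\mathsf C^\psi(O)=\psi(y(z-h)y^*)$. So (\ref{eq:gap}) says that $\mathsf C^\psi\succeq\frac z2\mathsf V$. This already proves (\ref{eq:EEB}) at $\beta=\infty$.

Let $\beta<\infty$, and use the orthonormal basis of products of terms. The Gibbs forms $\mathsf A^\beta$ and $\mathsf B^\beta$ lie between $e^{-2\beta C_0}$ and $e^{2\beta C_0}$. The positive semidefinite matrix $\mathsf A^\psi$ has unit diagonal, so $\mathsf V\preceq\dim\Vs_d\le(m+1)^d$. Lemma~\ref{lem:entropy} thus applies with $\Gamma=2(m+1)^de^{4\beta C_0}$.

Convexity and homogeneity make $\Dop$ subadditive. Adding $\mathsf S$ to both arguments therefore cannot increase it (use $\mathsf S+\epsilon$ and let $\epsilon\to0$). Together with $\mathsf B^\psi\succeq\mathsf S$, this gives
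\[
\Dop(\mathsf A^\psi+\mathsf A^\beta\|\mathsf B^\psi+\mathsf B^\beta)
\preceq\Dop(\mathsf A^\beta+\mathsf V\|\mathsf B^\beta)
\preceq\beta\,\mathsf C^\beta+20\ln(\Gamma)\,\mathsf V .
\]
The last step uses Lemma~\ref{lem:entropy} and the fact that $\omega_\beta$ satisfies (\ref{eq:EEB}). Since $z\to\infty$, we have $20\ln\Gamma\le\beta z/2$ whenever $\beta\ge Cd\lambda/\theta$. This holds throughout the stated range of $\beta$. The right side is then at most $\beta(\mathsf C^\beta+\mathsf C^\psi)$, so $\omega$ is $\beta$-thermal.

Its energy satisfies $\omega(H)\le(C_0-z)/2\le-\theta/3$. Each certified interval contains both $\omega(P_i)$ and $\omega_\beta(P_i)$. The average length is therefore at least
\[
\frac1m\sum_{i=1}^m|\omega(P_i)-\omega_\beta(P_i)|\ge\frac{|\omega(H)-\omega_\beta(H)|}{\sqrt m}\ge\frac{\theta}{3\sqrt m}\ge\lambda^{-C}(md)^{-1/4}.\qedhere
\]
\end{proof}

\end{document}
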